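# A Short Proof of Observer-Based Tracking for Lipschitz Multi-Agent Systems with Intermittent Communication and Graph-Dependent Coupling Gains

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhang, Jiang and Wang stated that Lipschitz multi-agent systems (MASs) on switching digraphs can track a leader by observer-based intermittent feedback. They assume that every digraph has a spanning tree rooted at the leader, that two matrix inequalities are solved, and that communication lasts long enough in each period. This article gives a short, self-contained proof, after correcting a sign in the protocol. First, explicit coupling gains are designed so that all topologies share one Lyapunov function. Second, the estimate is compared directly with the leader, which reduces the Lyapunov calculation to one agent. Summing over the agents then gives exponential tracking under the original hypotheses, with no dwell time. Finally, an example with two followers shows that the coupling gains do have to be designed: the statement is false if they are only required to satisfy the original eigenvalue bound graph by graph.

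**Index Terms—** nonlinear multi-agent systems; consensus tracking; heterogeneous coupling; observer; intermittent communication.

## I. Introduction

Consensus tracking asks a group of followers to reproduce the motion of a leader using information from their neighbors. When the agents are unstable, an unreliable network causes two difficulties. The errors grow while communication is interrupted, and a Lyapunov function suited to one directed graph need not suit the next.

The first difficulty is usually handled by balancing decay during communication against growth during interruption, as in the work of Wen et al. [2], [3]. For the second, the usual tool is a family of topology-dependent Lyapunov functions, whose jumps are offset by a dwell time. This approach was developed for linear agents in [4], [5] and for Lipschitz agents with observers in [6]. Heterogeneous coupling was combined with intermittent communication in [7]. Recent papers treat networks that may be disconnected at every instant, under different hypotheses and with different designs [8], [9].

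The main theorem of Zhang, Jiang and Wang [1, Theorem 1] combines observers, interruptions and switching digraphs. It asserts that tracking can be achieved through a joint design of observer, feedback and heterogeneous coupling gains. Its proof builds topology-dependent weights by M-matrix theory and a block induction, and then estimates the stacked tracking and observer errors. The resulting Lyapunov function jumps when the topology changes, and the passage from (35) to (36) in [1] omits these jumps.

The proof below moves the weights out of the Lyapunov function and into the coupling gains. Its ingredients have precedents. The vector used for the gains appears as a Lyapunov weight for a fixed graph in Li, Wen, Duan and Ren [10, Lemma 4]. Olfati-Saber and Murray [11] showed that balanced digraphs share a Lyapunov function, and the present gains play the role of balancing. Adding up dissipation inequalities of subsystems is classical [12], as is giving the observer error a large weight in a cascade.

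The contributions are as follows. (1) The tracking theorem of [1], with the sign corrected, is proved under its spanning-tree, Lipschitz, matrix and communication conditions, using explicit coupling gains. (2) The proof needs only a minimum principle on the graph and Young's inequality for one agent. It has no block induction, no graph-dependent observer term and no jumps to estimate. (3) The restriction on switching times and one of the two communication inequalities in [1] are shown to be unnecessary for these gains. (4) The stronger reading of the theorem, in which every gain satisfying its eigenvalue bound would work, is disproved.

## II. Graph Theory and Problem Formulation

### A. Graph Theory

Node $0$ is the leader and nodes $1,\dots,N$ are the followers. A switching signal $\vartheta:[0,\infty)\to\{1,\dots,p\}$, with finitely many switches on bounded intervals, selects one of the digraphs $\tilde G^1,\dots,\tilde G^p$. In $\tilde G^s$, the weight $a_{ij}^s$ is positive if follower $i$ receives information from node $j\ne i$, and is zero otherwise.

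Let $L^s$ be the Laplacian among the followers, $D^s=\operatorname{diag}(a^s_{10},\dots,a^s_{N0})$, and $H^s=L^s+D^s$. For $\xi\in\mathbb R^N$, with the convention $\xi_0=0$,

$$
(H^s\xi)_i=\sum_{j=0}^N a_{ij}^s(\xi_i-\xi_j). \tag{1}
$$

Inequalities between vectors are entrywise, while $\prec$ and $\preceq$ compare symmetric matrices. The symbol $\mathbf 1$ denotes the all-ones vector, and $\|\cdot\|$ the Euclidean or induced norm. The extreme eigenvalues of two symmetric matrices taken together are written $\lambda_{\min}(X,Y)$ and $\lambda_{\max}(X,Y)$.

### B. Problem Formulation

The agents obey

$$
\dot x_i=Ax_i+Bu_i+f(x_i),\qquad y_i=Cx_i,\qquad \dot x_0=Ax_0+f(x_0), \tag{2}
$$

where $i=1,\dots,N$, $x_i,x_0\in\mathbb R^n$ and $u_i\in\mathbb R^m$.

*Assumption 1:* In each $\tilde G^s$, every follower is reached by a directed path from the leader.

*Assumption 2:* There is $\rho\ge0$ such that $\|f(x)-f(x')\|\le\rho\|x-x'\|$ for all $x,x'$.

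The only fact needed about graphs is a quantitative form of [10, Lemma 4]. A direct proof is included.

**Lemma 1:** *Let Assumption 1 hold and let $\beta>0$. Then each $H^s$ is invertible, and the matrix*

$$
\Gamma^s=\operatorname{diag}(g^s),\qquad g^s=\beta\,(H^s)^{-T}\mathbf 1, \tag{3}
$$

*has positive diagonal and satisfies $\Gamma^sH^s+(H^s)^T\Gamma^s\succeq\beta I$.*

*Proof:* Omit the index $s$. Suppose that $H\xi\ge0$ and $\min_i\xi_i<0$. At a follower attaining this minimum, all terms in (1) are nonpositive, so they all vanish. Every node sending to that follower therefore attains the minimum too. Tracing a path back to the leader contradicts $\xi_0=0$. Hence $H\xi\ge0$ implies $\xi\ge0$.

Applied to $\pm\xi\in\ker H$, this shows that $H$ is invertible. Applied to the columns of $H^{-1}$, it shows that they are nonnegative. No column is zero, so $g>0$. Finally, $2\xi_i(\xi_i-\xi_j)\ge\xi_i^2-\xi_j^2$ gives, for every $\xi$,

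$$
2\xi^T\Gamma H\xi\ \ge\ g^TH(\xi_1^2,\dots,\xi_N^2)^T=\beta\|\xi\|^2. \qquad\blacksquare
$$

*Definition 1:* The MAS (2) achieves *consensus tracking* if $x_i(t)-x_0(t)\to0$ for every $i$ and all initial states of the agents and observers.

## III. Stability Analysis

Each follower runs the observer

$$
\dot{\hat x}_i=A\hat x_i+Bu_i+f(\hat x_i)+\bar G(C\hat x_i-y_i). \tag{4}
$$

Communication is available on $T^m=\bigcup_{k\ge0}[kw,kw+\delta_k)$, where $0<\delta_{\min}\le\delta_k\le\delta_{\max}<w$. It is interrupted on the complement $T^n$. With $\hat x_0=x_0$, the protocol is

$$
u_i=\begin{cases}
\Gamma_i^{\vartheta(t)}K\displaystyle\sum_{j=0}^N a_{ij}^{\vartheta(t)}(\hat x_i-\hat x_j), & t\in T^m,\\[2mm]
0, & t\in T^n.
\end{cases} \tag{5}
$$

As in [1], the coupling gains $\Gamma^s=\operatorname{diag}(\Gamma^s_1,\dots,\Gamma^s_N)\succ0$ are design variables that depend on the current graph. The closed loop is globally Lipschitz in the state and piecewise constant in time, so its solutions exist for all $t\ge0$. Differential inequalities below hold almost everywhere.

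Define the errors

$$
z_i=\hat x_i-x_0,\qquad \Psi_i=\hat x_i-x_i .
$$

The tracking error is $e_i=x_i-x_0=z_i-\Psi_i$. From (2) and (4),

$$
\begin{aligned}
\dot z_i&=Az_i+f(\hat x_i)-f(x_0)+Bu_i+\bar GC\Psi_i,\\
\dot\Psi_i&=(A+\bar GC)\Psi_i+f(\hat x_i)-f(x_i).
\end{aligned} \tag{6}
$$

The protocol depends only on the $z_j$. In these coordinates, therefore, an observer error acts only on its own agent.

The next assumption is made in [1]. Theorem 1 will not need it.

*Assumption 3:* The topology changes only at the instants $kw$.

The design conditions of [1, Lemma 5] involve scalars $\beta,l>0$ and matrices $P_1,P_2\succ0$ and $\bar G$. Put $K=-B^TP_1^{-1}$, $M=KP_2$, $\bar Q=\bar GCP_2$, and

$$
\begin{aligned}
Q_3&=AP_1+P_1A^T+\rho^2I+P_1^2,\\
Q_4&=AP_2+P_2A^T+\bar Q+\bar Q^T+\rho^2I+P_2^2 .
\end{aligned}
$$

In Schur complement form, the matrix inequalities (12) and (13) of [1] are

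$$
Q_3+\beta P_1-\beta\Big(1-\frac l2\Big)BB^T\prec0,\qquad
Q_4+\beta P_2+\frac{\beta}{2l}M^TM\prec0. \tag{7}
$$

The coupling gains are subject to the eigenvalue bound written there as $\beta\le\lambda_{\min}(\Lambda^s)$, that is,

$$
W^s\Gamma^sH^s+(H^s)^T\Gamma^sW^s\succeq\beta W^s,\qquad s=1,\dots,p. \tag{8}
$$

Here $W^s=\operatorname{diag}(\omega_1^s,\dots,\omega_N^s)\succ0$ is the adjustable weight called $\Pi^s\Xi^s$ in [1]. The communication condition (20) of [1] is

$$
\delta_{\max}>\frac{\hat lw}{\hat\gamma_{\min}+\hat l},\qquad
\delta_{\min}>\frac{\hat lw}{\hat\gamma_{\max}+\hat l}, \tag{9}
$$

where

$$
\hat l=\lambda_{\max}(Q_3,Q_4)\,\lambda_{\max}(P_1^{-1},P_2^{-1}),\qquad
\hat\gamma_{\max}=\beta\,\frac{\lambda_{\min}(P_1^{-1},P_2^{-1})}{\lambda_{\max}(P_1^{-1},P_2^{-1})},
$$

and $\hat\gamma_{\min}=\hat\gamma_{\max}\min_{i,s}\omega_i^s/\max_{i,s}\omega_i^s$. Write $\hat l_+=\max\{\hat l,0\}$.

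*Remark 1:* The following conventions are used in reading [1].

- The printed protocol has $\hat x_j-\hat x_i$ in the sum over followers. With $K=-B^TP_1^{-1}$, this makes followers repel one another, and tracking can fail even on a fixed graph (Example 1). The sign in (5) is the one used in the estimate (28) of [1].
- The symbols $\rho$, $\bar Q$ and $P$ are undefined there. They are read as the Lipschitz constant, $\bar GCP_2$ and $P_2$.
- The protocol produces $\Gamma H$, whereas [1] writes $H\Gamma$. Both orders admit the same gains, since $WH\Gamma+\Gamma H^TW\succeq\beta W$ is congruent to (8) with weight $\Gamma^{-1}W\Gamma^{-1}$.
- A solution of (7) is part of the hypothesis, since (9) is expressed through it. Stabilizability of $(A,B)$ cannot replace it: no controller achieves tracking when $A=-1$, $B=0$ and $f(x)=2x$.

The Lyapunov calculation is contained in the following lemma about one agent.

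**Lemma 2:** *Let Assumption 2 and (7) hold, and let $\alpha>\hat l_+$. There is $\kappa>0$, independent of the network, such that*

$$
V_i=z_i^TP_1^{-1}z_i+\kappa\,\Psi_i^TP_2^{-1}\Psi_i,\qquad v_i=B^TP_1^{-1}z_i
$$

*satisfy, for any input $u_i$,*

$$
\dot V_i\le 2v_i^Tu_i+\min\big\{\beta\|v_i\|^2-\beta V_i,\ \alpha V_i\big\}. \tag{10}
$$

*Proof:* Since $I\preceq\lambda_{\max}(P_1^{-1})P_1$, we have $Q_3\preceq\hat l_+P_1\prec\alpha P_1$. Together with (7), this gives an $\varepsilon>0$ such that

$$
Q_3+\varepsilon I\preceq\beta BB^T-\beta P_1,\qquad
Q_3+\varepsilon I\preceq\alpha P_1,\qquad
Q_4+\varepsilon I\preceq-\beta P_2. \tag{11}
$$

Put $\zeta=P_1^{-1}z_i$, $\psi=P_2^{-1}\Psi_i$ and $\kappa=1+\|\bar Q\|^2/\varepsilon^2$. Young's inequality and Assumption 2 give

$$
\begin{aligned}
2\zeta^T\big(f(\hat x_i)-f(x_0)\big)&\le\rho^2\|\zeta\|^2+\|P_1\zeta\|^2,\\
2\psi^T\big(f(\hat x_i)-f(x_i)\big)&\le\rho^2\|\psi\|^2+\|P_2\psi\|^2,\\
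2\zeta^T\bar Q\psi&\le\varepsilon\|\zeta\|^2+\kappa\varepsilon\|\psi\|^2 .
\end{aligned}
$$

Substituting (6) into $\dot V_i=2\zeta^T\dot z_i+2\kappa\psi^T\dot\Psi_i$ therefore yields

$$
\dot V_i\le2v_i^Tu_i+\zeta^T(Q_3+\varepsilon I)\zeta+\kappa\,\psi^T(Q_4+\varepsilon I)\psi .
$$

Since $V_i=\zeta^TP_1\zeta+\kappa\psi^TP_2\psi$ and $v_i=B^T\zeta$, both bounds in (10) follow from (11). $\blacksquare$

**Theorem 1:** *Let Assumptions 1 and 2 and the matrix inequalities (7) hold. If $\hat l>0$, assume also the second inequality in (9). Then, with the coupling gains (3), the observer (4) and protocol (5) make the MAS (2) achieve consensus tracking exponentially, for every switching signal. The same holds for any coupling gains that satisfy (8) with a weight $W$ independent of $s$.*

*Proof:* By Lemma 1, the gains (3) satisfy (8) with $W=I$. It therefore suffices to treat a common weight $W=\operatorname{diag}(\omega_i)$.

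We have $\beta\delta_{\min}>\hat l_+(w-\delta_{\min})$. This is trivial if $\hat l\le0$, and otherwise follows from (9) and $\hat\gamma_{\max}\le\beta$. Choose $\alpha>\hat l_+$ such that

$$
\Upsilon=\beta\delta_{\min}-\alpha(w-\delta_{\min})>0, \tag{12}
$$

and let $V=\sum_i\omega_iV_i$, with $V_i$ from Lemma 2.

On $T^m$, the protocol reads $u_i=-\sum_{j=1}^N(\Gamma^{\vartheta(t)}H^{\vartheta(t)})_{ij}v_j$. Applying (8) to each coordinate of the $v_j$ gives

$$
\sum_i\omega_i\big(2v_i^Tu_i+\beta\|v_i\|^2\big)\le0 .
$$

On $T^n$, all $u_i$ vanish. Summing (10) thus gives

$$
\dot V\le-\beta V\ \text{ on }T^m,\qquad \dot V\le\alpha V\ \text{ on }T^n. \tag{13}
$$

The function $V$ does not involve the graph, so it is continuous at switches. By (12) and (13), $V((k+1)w)\le \mathrm e^{-\Upsilon}V(kw)$, and $V(t)\le V(kw)$ for $kw\le t\le(k+1)w$. Hence

$$
V(t)\le \mathrm e^{-\Upsilon\lfloor t/w\rfloor}V(0). \tag{14}
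$$

It follows that $z_i$, $\Psi_i$ and $e_i=z_i-\Psi_i$ tend to zero exponentially. $\blacksquare$

*Remark 2:* Theorem 1 gives the design assertion of [1, Theorem 1] with no added hypothesis. For any data satisfying (7) and (9), the gains (3) meet (8) and achieve tracking with the same $\beta$, $K$, $\bar G$, $w$ and $\delta_k$.

Lemma 5 of [1] also prints the side condition $(L^s+D^s)\Gamma^s=I$. For diagonal gains, this excludes every edge between followers, so it is not imposed here. If it is imposed, then $\Gamma^sH^s=I$ and (8) reduces to $\beta\le2$. In that case (8) holds with $W=I$, and Theorem 1 covers those gains unchanged.

It remains to consider gains that were already selected using a different weight for each graph. They can be rescaled, or the jumps can be accounted for as in [4]–[6].

**Corollary 1:** *Under the hypotheses of Theorem 1, let $\Gamma^s$ and $W^s$ be any gains and weights satisfying (8).*

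1. *The gains $W^s\Gamma^s/\lambda_{\min}(W^s)$ achieve consensus tracking for every switching signal.*
2. *The unchanged gains $\Gamma^s$ achieve consensus tracking if Assumption 3 holds and*

$$
\beta\delta_{\min}-\hat l_+(w-\delta_{\min})>\ln\mu,\qquad \mu=\max_{i,r,s}\ \omega_i^s/\omega_i^r .
$$

*Proof:* Dividing (8) by $\lambda_{\min}(W^s)$ shows that the rescaled gains satisfy (8) with weight $I$. Theorem 1 then gives the first part.

For the second, choose $\alpha>\hat l_+$ with $\Upsilon>\ln\mu$, and put $V=\sum_i\omega_i^{\vartheta(t)}V_i$. The graph is constant within each period, so (13) holds there. At the end of a period, $V$ is multiplied by at most $\mu$. Thus $V(t)\le(\mu\mathrm e^{-\Upsilon})^{\lfloor t/w\rfloor}V(0)\to0$. $\blacksquare$

## IV. Numerical Examples

Both examples can be checked by hand. There are two scalar followers, with

$$
A=60,\quad B=10,\quad C=1,\quad f=0,\quad\rho=0 .
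$$

The topologies are the paths $0\to1\to2$ and $0\to2\to1$, so

$$
H^1=\begin{pmatrix}1&0\\-1&1\end{pmatrix},\qquad
H^2=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.
$$

They alternate from period to period, starting with $\tilde G^1$. Let $w=10^{-3}$ and $\delta_k=\delta=0.999\,w$. Assumptions 1–3 hold.

Take $P_1=P_2=1$, $\beta=3/2$, $l=1/10$ and $\bar G=-2000$. Then $K=-10$, $Q_3=121$ and $Q_4=-3879$. The left sides of (7) equal $-20$ and $-3127.5$. Also $\hat l=121$ and $\hat\gamma_{\max}=3/2$.

*Example 1 (conditions (7)–(9) do not suffice for arbitrary gains):* Let $\Gamma^1=\Gamma^2=I$, $W^1=\operatorname{diag}(4,1)$ and $W^2=\operatorname{diag}(1,4)$. Then

$$
W^1H^1+(H^1)^TW^1-\beta W^1=\begin{pmatrix}2&-1\\-1&1/2\end{pmatrix}\succeq0 .
$$

Exchanging the followers gives the same conclusion for $s=2$, so (8) holds. Moreover $\hat\gamma_{\min}=3/8$, and both inequalities in (9) hold because $0.999>121/121.375$.

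Start the observers at the true states, so that $\Psi_i\equiv0$. Then $\dot e=(60I-100H^{\vartheta(t)})e$ on $T^m$ and $\dot e=60e$ on $T^n$. With $\tau=100\delta=0.0999$, the transition matrix over two periods is

$$
\mathrm e^{120w}\,\mathrm e^{-\tau H^2}\mathrm e^{-\tau H^1}
=\mathrm e^{-0.0798}\begin{pmatrix}1+\tau^2&\tau\\ \tau&1\end{pmatrix}.
$$

Its entries are positive, and each row sum is at least $(1-0.0798)(1.0999)>1.01$. From $e(0)=\mathbf 1$ we obtain $e(2kw)\ge1.01^k\,\mathbf 1$, so tracking fails.

The same data show why the sign in Remark 1 must be corrected. Keep $\tilde G^1$ fixed and take $e(0)=(0,1)^T$. The printed sign gives $\dot e_2=160e_2$ on $T^m$ and $\dot e_2=60e_2$ on $T^n$.

*Example 2 (the designed gains):* Keep the agents, observer, feedback gain and communication schedule. Formula (3) gives

$$
\Gamma^1=\operatorname{diag}(3,\,3/2),\qquad\Gamma^2=\operatorname{diag}(3/2,\,3).
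$$

With $\alpha=122$, (12) gives $\Upsilon=1.3765\,w>0$. By (14), the followers now track the leader exponentially, under the alternating signal and under every other switching signal.

## V. Conclusions

For Lipschitz agents on digraphs rooted at the leader, the matrix inequalities and the lower bound on $\delta_{\min}$ in [1] imply exponential tracking under the sign-corrected protocol with coupling gains $\beta(H^s)^{-T}\mathbf 1$. The proof consists of one graph inequality, one single-agent inequality and their sum, and it requires no dwell time. Gains that satisfy the eigenvalue bound only with graph-dependent weights can fail, but multiplying them by their normalized weights restores tracking.
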